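\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\RH}{\mathrm{RH}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{Solver Errors Add in Squares:\\ A Short Proof of Global Convergence for ConicFlow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the global convergence theorem for ConicFlow, the receding-horizon primal--dual sampler of \citet{khalafi2026}. The proof rests on one elementary fact: the minimizer of a strongly convex function stays nearly optimal when a Lipschitz term is added. In suitable coordinates, both a multiplier update and an error in the current state are perturbations of this kind. We therefore need no smoothness of the dual function and no Lipschitz estimate for the primal response or the exact policy. The argument recovers the theorem with its original constants and step sizes. It also shows that the solver errors of successive windows add in squares, which removes the exponential dependence on the number of sampling steps from the bound when the drift is uniformly Lipschitz.
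\end{abstract}

\section{Introduction}

A pretrained flow model can be steered toward high reward and hard terminal constraints by adding a control to its dynamics. ConicFlow \citep{khalafi2026} computes this control over a short moving window. In each window it performs $K$ dual updates and executes the first step of the resulting plan. Its main theorem \citep[Theorem~1]{khalafi2026} states that, for affine dynamics and convex data, the executed states $x_j$ are within $O(1/\sqrt K)$ of the states $x_j^{\RH}$ obtained by solving every window exactly.

The original proof, to our knowledge the only one so far, has two parts. The first shows that the dual function is smooth and analyzes the inner loop as a projected gradient method. The second shows that the exact policy is Lipschitz and propagates the local errors by the triangle inequality. Standard results can shorten the first part, but they too go through dual smoothness, and they leave the second part in place. Appendix~\ref{app:related} discusses them and credits the ideas we borrow.

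We instead compare the algorithm's plan directly with the plan made on the exact trajectory. That plan starts from a different state, but it is still feasible and nearly optimal for the algorithm's window. For $e_j:=x_j-x_j^{\RH}$, this comparison gives
\begin{equation}\label{eq:rec}
\|e_{j+1}\|^2\;\le\;\|F_je_j\|^2+\frac{\lambda\Delta t}{\eta K}\,R_j^2 ,
\end{equation}
where $F_j$ is the linear part of one uncontrolled step, $1/\lambda$ is the weight on control energy, $\eta$ is the dual step size, and $R_j$ is the initial multiplier error in window $j$. The paper makes two contributions.

\begin{enumerate}
\item[(i)] \textbf{A proof from one stability lemma.} Lemma~\ref{lem:stab}, applied once to the multiplier and once to the state, replaces both the dual regularity theory and the policy sensitivity analysis. The complete proof consists of the change of variables in Section~\ref{sec:alg} and the three short arguments in Appendix~\ref{app:proofs}.
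\item[(ii)] \textbf{A sharper bound from the same argument.} Inequality~\eqref{eq:rec} implies the original theorem. For a uniformly Lipschitz drift, it also gives a bound with no explicit dependence on the number of steps.
\end{enumerate}

\paragraph{Preliminaries on convex programs.}
Norms are Euclidean or spectral. We use two textbook facts. First, a strongly convex function $\R^q\to\R$ has a unique minimizer on each nonempty closed convex set. Second, suppose $\varphi,g_1,\dots,g_m:\R^q\to\R$ are convex, some point satisfies $g_i<0$ for all $i$, and $p^\star=\inf\{\varphi(y):g(y)\le0\}$ is finite. Then $\max_{\mu\ge0}\inf_y\{\varphi(y)+\mu^\top g(y)\}$ is attained and equals $p^\star$ \citep[Theorem~28.2]{rockafellar1970}. No other result is assumed.

\section{Problem Formulation}

\paragraph{Problem statement.}
Fix integers $N,H\ge1$, a weight $\lambda>0$, and an initial state $x_0\in\R^n$. Put $\Delta t=1/N$ and $\tau:=\lambda\Delta t$. The controlled flow is affine:
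\[
x_{k+1}=F_kx_k+\Delta t\,(c_k+u_k),\qquad F_k:=I+\Delta t\,A_k .
\]
Window $j\in\{0,\dots,N-1\}$ has length $H_j=\min\{H,N-j\}$. From a current state $\xi$, it chooses the path $\mathbf x=(x_{j+1},\dots,x_{j+H_j})$ that solves
\begin{equation}\tag{RH$_j$}\label{eq:rh}
\begin{aligned}
\min_{\mathbf x}\quad&\frac1{2\tau}\sum_{k=j}^{j+H_j-1}\|x_{k+1}-F_kx_k-\Delta t\,c_k\|^2-r\bigl(\Phi_j(x_{j+H_j})\bigr)\\
\mathrm{s.t.}\quad&h\bigl(\Phi_j(x_{j+H_j})\bigr)\le0,\qquad\text{given }x_j=\xi .
\end{aligned}
\end{equation}
The map $\Phi_j$ is the identity in the variant RH-H, and the uncontrolled flow from step $j+H_j$ to step $N$ in the variant RH-T. In both cases $\Phi_j$ is affine, with linear part $Q_j$, and $\Phi_{N-1}$ is the identity. The exact trajectory starts at $x_0^{\RH}=x_0$, and $x_{j+1}^{\RH}$ is the first state of the solution of~\eqref{eq:rh} at $\xi=x_j^{\RH}$.

\begin{assumption}[Convexity and strict feasibility]\label{ass}
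The reward $r:\R^n\to\R$ is concave. The constraint map $h:\R^n\to\R^m$ is $L_h$-Lipschitz with convex components. Each problem~\eqref{eq:rh} has a strictly feasible point.
\end{assumption}

Affine dynamics and Assumption~\ref{ass} are contained in Assumptions~2--3 of \citet{khalafi2026}. We do not need their remaining conditions.

\paragraph{Constants of the original theorem.}
Let $B_j$ be the block lower bidiagonal matrix with $H_j$ identity blocks on its diagonal and $-F_{j+1},\dots,-F_{j+H_j-1}$ below them. Let $S_j$ be the block column with entries $F_j,0,\dots,0$. Define
\[
\sigma_j:=\frac{\sigma_{\min}^2(B_j)}{\tau},\qquad
L_{d,j}:=\frac{L_h^2\|Q_j\|^2}{\sigma_j},\qquad
\kappa_j:=\frac{\|B_j^\top S_j\|}{\tau\sigma_j},\qquad
\Gamma_j(\kappa):=\sum_{q=0}^{j-1}\kappa^q ,
\]
and set $\underline\sigma:=\min_j\sigma_j$, $\bar L_d:=\max_jL_{d,j}$ and $\bar\kappa:=\max_j\kappa_j$.

\section{Receding-Horizon Primal--Dual}\label{sec:alg}

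\paragraph{Which coordinates should describe a plan?}
We describe a plan by its first state and its later controls:
\[
y:=\bigl(x_{j+1},\ \Delta t\,u_{j+1},\ \dots,\ \Delta t\,u_{j+H_j-1}\bigr)=B_j\mathbf x+\text{constant}.
\]
This is an affine bijection that does not involve $\xi$. Hence $\Phi_j(x_{j+H_j})=w_j(y)$ for an affine map $w_j$ that is independent of $\xi$ and has Lipschitz constant at most $\|Q_j\|/\sigma_{\min}(B_j)$. With $z_j(\xi):=(F_j\xi+\Delta t\,c_j,0,\dots,0)$, problem~\eqref{eq:rh} becomes
\begin{equation}\label{eq:prox}
p_j^\star(\xi):=\min_y\ \Bigl\{\varphi_j(y;\xi):=\frac{\|y-z_j(\xi)\|^2}{2\tau}-r(w_j(y))\Bigr\}
\quad\mathrm{s.t.}\quad g_j(y):=h(w_j(y))\le0 .
\end{equation}
The objective is $1/\tau$-strongly convex, and the state enters only through the center $z_j(\xi)$. The map $g_j$ has convex components and is $\Lambda_j$-Lipschitz, where $\Lambda_j:=L_h\|Q_j\|/\sigma_{\min}(B_j)$. Note that $\tau\Lambda_j^2=L_{d,j}$.

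\paragraph{The algorithm.}
Write $\Lag_j(y,\mu;\xi):=\varphi_j(y;\xi)+\mu^\top g_j(y)$ and $d_j(\mu;\xi):=\min_y\Lag_j(y,\mu;\xi)$. By strict feasibility, $d_j(\cdot\,;\xi)$ has a nonempty set $\mathcal M_j^\star(\xi)$ of maximizers over $\mu\ge0$, and its maximum is $p_j^\star(\xi)$. Exact minimization is unaffected by a change of coordinates, so Algorithm~\ref{alg} produces the same states and multipliers as Algorithm~1 of \citet{khalafi2026}. Along its run, we set
\[
R_j:=\dist\bigl(\mu_j^{(0)},\mathcal M_j^\star(x_j)\bigr),\qquad \bar R:=\max_jR_j .
\]

\begin{algorithm}[h]
\caption{ConicFlow \citep{khalafi2026} in the coordinates of~\eqref{eq:prox}}\label{alg}
\begin{algorithmic}[1]
\Require State $x_0$, multiplier $\mu_0^{(0)}\ge0$, step size $\eta>0$, number of updates $K\ge1$.
\For{$j=0,\dots,N-1$}
  \For{$s=0,\dots,K-1$}
    \State $y_j^{(s)}\gets\argmin_y\Lag_j(y,\mu_j^{(s)};x_j)$ \ and \ $\mu_j^{(s+1)}\gets\bigl[\mu_j^{(s)}+\eta\,g_j(y_j^{(s)})\bigr]_+$
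  \EndFor
  \State $y_j^{(K)}\gets\argmin_y\Lag_j(y,\mu_j^{(K)};x_j)$
  \State $x_{j+1}\gets$ first block of $y_j^{(K)}$, \ and \ $\mu_{j+1}^{(0)}\gets\mu_j^{(K)}$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We first bound the distance from the algorithm's plan to an arbitrary feasible plan. We then take that plan to be the one made on the exact trajectory.

\subsection{Bounding the Distance to a Feasible Plan}

Both steps use the following standard observation.

\begin{lemma}[Stability of a minimizer]\label{lem:stab}
Let $f$ be $1/\tau$-strongly convex on a convex set $C$, and let $\bar y$ minimize $f$ over $C$. Then
\begin{enumerate}
\item[\textnormal{(a)}] $f(y)\ge f(\bar y)+\|y-\bar y\|^2/(2\tau)$ for all $y\in C$;
\item[\textnormal{(b)}] $(f+t)(\bar y)\le\inf_C(f+t)+\tau\ell^2/2$ for every $\ell$-Lipschitz function $t:C\to\R$.
\end{enumerate}
\end{lemma}

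Lemma~\ref{lem:stab} is proved in Appendix~\ref{app:stab}. A multiplier update $\delta$ adds the Lipschitz term $\delta^\top g_j$ to the Lagrangian, so part~(b) controls each step of the inner loop.

\begin{lemma}[Distance to a feasible plan]\label{lem:local}
Let Assumption~\ref{ass} hold and let $\eta L_{d,j}\le1$. Then every $y$ with $g_j(y)\le0$ satisfies
\[
\|y_j^{(K)}-y\|^2\;\le\;2\tau\bigl(\varphi_j(y;x_j)-p_j^\star(x_j)\bigr)+\frac{\tau R_j^2}{\eta K}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:local}. Because $y$ need not be optimal, the lemma applies to a plan computed from another state.

\subsection{Convergence of the Closed Loop}

A change of state adds an affine term to the objective of~\eqref{eq:prox} and leaves the feasible set unchanged. Lemma~\ref{lem:stab}(b) therefore bounds the suboptimality of such a plan, and the theorem follows; see Appendix~\ref{app:main}.

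\begin{theorem}[Global convergence]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\eta\bar L_d\le1$, and put $\rho:=\max_j\|F_j\|$. Then, for both RH-H and RH-T, recursion~\eqref{eq:rec} holds in every window, and for $j=1,\dots,N$,
\begin{align}
\|x_j-x_j^{\RH}\|&\;\le\;\bar R\,\sqrt{\frac{\tau\,\Gamma_j(\rho^2)}{\eta K}}\;\le\;\frac{\bar R\,\Gamma_j(\bar\kappa)}{\sqrt{\underline\sigma\,\eta K}},\label{eq:traj}\\
\|[h(x_N)]_+\|&\;\le\;L_hR_{N-1}\sqrt{\frac{\tau}{\eta K}}\;\le\;\frac{L_h\bar R}{\sqrt{\underline\sigma\,\eta K}}.\label{eq:feas}
\end{align}
\end{theorem}

The rightmost bounds in~\eqref{eq:traj} and~\eqref{eq:feas} are exactly Theorem~1 of \citet{khalafi2026}. The middle bound in~\eqref{eq:traj} is governed by the one-step growth $\rho$ of the uncontrolled flow, and does not involve the conditioning of $B_j$.

\begin{corollary}[No exponential amplification]\label{cor}
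In the setting of Theorem~\ref{thm:main}, suppose $\|A_k\|\le L_b$ for all $k$. Then
\[
\max_{j}\|x_j-x_j^{\RH}\|\;\le\;e^{L_b}\,\bar R\,\sqrt{\frac{\lambda}{\eta K}} .
\]
\end{corollary}

Indeed, $\rho\le1+L_b/N$ gives $\Gamma_j(\rho^2)\le Ne^{2L_b}$ for $j\le N$, and $N\tau=\lambda$. As in the original theorem, $\bar R$ is measured along the run.

\begin{remark}[How far apart are the two bounds?]
Take $A_k=0$ and $H=2\le N$. Then $\rho=1$, while $\sigma_{\min}^2(B_0)=(3-\sqrt5)/2$ and $\bar\kappa=(3+\sqrt5)/2$. For $N=16$, the original factor $\Gamma_N(\bar\kappa)$ exceeds $3\cdot10^6$, whereas $\sqrt{\Gamma_N(\rho^2)}=4$.
\end{remark}

\section{Conclusion}

The global convergence of ConicFlow follows from the stability of a strongly convex minimizer, applied to the multiplier and to the state. Comparing directly with the plan on the exact trajectory removes the regularity lemmas of the original proof and sharpens its bound. The discretization and horizon-truncation estimates of \citet{khalafi2026} are separate results, and they combine with Theorem~\ref{thm:main} as before. Like the original, our theorem concerns affine flows and exact primal minimization.

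\appendix

\section{Related Work}\label{app:related}

\paragraph{The original proof.}
The algorithm and the theorem are due to \citet{khalafi2026}. Their proof establishes, in order:
\begin{enumerate}
\item[(1)] strong convexity of each window problem;
\item[(2)] Lipschitz continuity of the primal response in the multiplier;
\item[(3)] differentiability of the dual function, with a Lipschitz gradient;
\item[(4)] the dual rate, by the descent lemma and a telescoping sum;
\item[(5)] the primal rate, by quadratic growth;
\item[(6)] Lipschitz continuity of the exact policy in the state;
\item[(7)] a recursion for the errors, by the triangle inequality.
\end{enumerate}
In our coordinates, (1) is immediate. We keep the telescoping sum and the quadratic growth step. Items (2), (3), (6), the descent lemma and the triangle inequality in (7) are all replaced by two uses of Lemma~\ref{lem:stab}(b), whose proof is one line. The original paper also proves asymptotic convergence of the inner loop for $\eta<2/L_{d,j}$. Its theorem does not use that result, and we do not reprove it.

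\paragraph{Dual gradient methods.}
The last-iterate rate for a single window is known. Passing from the dual gap to the primal distance appears in \citet{beck2014}, \citet{necoara2016} and \citet{lu2016}. \citet[Lemmas~7--8]{yu2018} obtain the dual rate for nonsmooth Lipschitz constraints, and \citet[Theorem~3.3]{lu2027} give a concise treatment for constraints on a linear image. These rates rely on smoothness in the dual and on estimates for the proximal gradient method. We borrow two devices. Using one inequality at two comparison points, first for monotonicity and then for telescoping, follows \citet{beck2009}. Completing a square against the Lipschitz constant of the constraints, in place of the descent lemma, is used for averaged iterates by \citet[Lemma~4]{yu2018}. Lemma~\ref{lem:stab} itself is folklore in perturbation analysis; see \citet{bonnans2000} for the general theory.

\paragraph{Inexact proximal steps and receding-horizon control.}
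Problem~\eqref{eq:prox} evaluates a proximal map, and for $R_j=0$ recursion~\eqref{eq:rec} follows from the nonexpansiveness of such maps \citep{moreau1965}. Inexact proximal steps with errors measured in function value, or certified by a duality gap, are studied by \citet{salzo2012} and \citet{villa2013}. Recursion~\eqref{eq:rec} is in that spirit, although here the inexact plan may be infeasible and the feasible point in the gap comes from the other trajectory. In control, \citet{liao2022} bound the sensitivity of input-constrained linear predictive control in a norm adapted to the cost. \citet{karapetyan2025} treat solver error as a disturbance of the exact closed loop, as in (6)--(7). We have not found the direct comparison leading to~\eqref{eq:rec} in these works.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

\begin{proof}
Let $y\in C$ and $a:=\|y-\bar y\|$. For $0<\theta<1$, minimality and strong convexity give
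\[
0\le\frac{f(\bar y+\theta(y-\bar y))-f(\bar y)}{\theta}\le f(y)-f(\bar y)-(1-\theta)\frac{a^2}{2\tau}.
\]
Letting $\theta\to0$ proves (a). Part (b) follows from
\[
(f+t)(y)-(f+t)(\bar y)\ge\frac{a^2}{2\tau}-\ell a\ge-\frac{\tau\ell^2}{2}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

\begin{proof}
We drop $j$ and $x_j$ from the notation and write $y^s,\mu^s$ for the iterates.

\medskip\noindent\textbf{Step 1: One multiplier update.}
Let $\delta:=\mu^{s+1}-\mu^s$ and $\nu\ge0$. In each coordinate $i$, either $\delta_i=\eta g_i(y^s)$, or $\mu_i^{s+1}=0$ and $\delta_i>\eta g_i(y^s)$. Hence $(\mu^{s+1}-\nu)^\top\eta g(y^s)\ge(\mu^{s+1}-\nu)^\top\delta$. Apply Lemma~\ref{lem:stab}(b) on the whole space, with $f=\Lag(\cdot,\mu^s)$, $t=\delta^\top g$ and $\ell=\Lambda\|\delta\|$. Since $\tau\Lambda^2\le1/\eta$,
\begin{align*}
d(\mu^{s+1})&\ge\Lag(y^s,\mu^{s+1})-\frac{\|\delta\|^2}{2\eta}
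=\Lag(y^s,\nu)+(\mu^{s+1}-\nu)^\top g(y^s)-\frac{\|\delta\|^2}{2\eta}\\
&\ge d(\nu)+\frac{2(\mu^{s+1}-\nu)^\top\delta-\|\delta\|^2}{2\eta}
=d(\nu)+\frac{\|\mu^{s+1}-\nu\|^2-\|\mu^s-\nu\|^2}{2\eta}.
\end{align*}

\medskip\noindent\textbf{Step 2: The last iterate.}
The choice $\nu=\mu^s$ shows that $d(\mu^s)$ is nondecreasing in $s$. For $\nu\in\mathcal M^\star$ we have $d(\nu)=p^\star$, so summing over $s=0,\dots,K-1$ gives $K\,d(\mu^K)\ge Kp^\star-\|\mu^0-\nu\|^2/(2\eta)$. Optimizing over $\nu\in\mathcal M^\star$ yields $d(\mu^K)\ge p^\star-R^2/(2\eta K)$. If $g(y)\le0$, then Lemma~\ref{lem:stab}(a) gives
\[
\frac{\|y-y^K\|^2}{2\tau}\le\Lag(y,\mu^K)-d(\mu^K)\le\varphi(y)-p^\star+\frac{R^2}{2\eta K}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Step 1: The trajectory.}
Let $\bar y$ minimize $f:=\varphi_j(\cdot\,;x_j^{\RH})$ over $C:=\{y:g_j(y)\le0\}$. By~\eqref{eq:prox}, the function $t:=\varphi_j(\cdot\,;x_j)-f$ is affine, and its gradient has norm $\|z_j(x_j)-z_j(x_j^{\RH})\|/\tau=\|F_je_j\|/\tau$. Lemma~\ref{lem:stab}(b) gives
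\[
\varphi_j(\bar y;x_j)-p_j^\star(x_j)\le\frac{\|F_je_j\|^2}{2\tau}.
\]
The first block of $y_j^{(K)}-\bar y$ is $e_{j+1}$, so Lemma~\ref{lem:local} with $y=\bar y$ yields
\[
\|e_{j+1}\|^2\le\|y_j^{(K)}-\bar y\|^2\le\|F_je_j\|^2+\frac{\tau R_j^2}{\eta K}.
\]
This is~\eqref{eq:rec}. Iterating from $e_0=0$ proves the first inequality in~\eqref{eq:traj}.

\medskip\noindent\textbf{Step 2: The terminal constraint.}
In the last window, $y_{N-1}^{(K)}=x_N$ and $g_{N-1}=h$. Let $y^\star$ solve that window at the state $x_{N-1}$, so that $h(y^\star)\le0$. Lemma~\ref{lem:local} with $y=y^\star$ gives
\[
\|[h(x_N)]_+\|\le\|h(x_N)-h(y^\star)\|\le L_h\|x_N-y^\star\|\le L_hR_{N-1}\sqrt{\frac{\tau}{\eta K}}.
\]

\medskip\noindent\textbf{Step 3: The original constants.}
The matrix $B_j$ fixes every vector supported on the last block. Hence $\sigma_{\min}(B_j)\le1$, and so $\tau\le1/\underline\sigma$. The first block row of $B_j$ is $(I,0,\dots,0)$. Hence $B_j^\top S_j=S_j$, and so $\kappa_j=\|F_j\|/\sigma_{\min}^2(B_j)\ge\|F_j\|$. It follows that $\sqrt{\Gamma_j(\rho^2)}\le\Gamma_j(\rho)\le\Gamma_j(\bar\kappa)$. These estimates give the second inequalities in~\eqref{eq:traj} and~\eqref{eq:feas}.
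\end{proof}

\end{document}
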